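# A HORIZON-FREE ROUNDING THEOREM FOR NONSTATIONARY RESTLESS MULTI-ARMED, MULTI-ACTION BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless bandits with identical arms, $J$ states and $A+1$ actions, whose possible transitions are known in advance but may vary arbitrarily with time. We prove that indivisible arms can imitate any feedback policy for divisible arms, on every sample path and in every period, up to an additive constant. The constant is doubly exponential in $J(A+1)$, but it does not depend on the horizon $T$, the number $N$ of arms, or the arrivals. No ergodicity assumption is made.

We apply this to a fixed population with convex, piecewise linear, Lipschitz costs and constraints, where the passive action need not be available. A scenario-tree linear program determines, up to the same constant, the budget needed to be feasible on every path. Under a Slater condition it also determines the worst-case cost up to $O(1)$ per period. For independent arms, under the same condition, we obtain an almost surely feasible policy with optimality gap $O(T\sqrt{N\ln NT})$. We also show that a budget cut of $\epsilon$ within the Slater margin raises the true optimal expected cost by $O(T(\epsilon+\ln NT))$.

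2020 Mathematics Subject Classification: Primary 90C40; Secondary 90C27; 90B36

## 1. Beyond the sensitivity bound of Zayas-Cabán *et al.* [1, 2]

The analysis of restless bandits in [1], as corrected in [2], rests on the following bound. Let $V^D(\boldsymbol\epsilon)$ be the value of the fluid linear program (LP) when the budget of period $t$ is cut by $\epsilon_t$. With the population and the budgets in fixed proportion,

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)=O\Big(T\cdot\max_t\epsilon_t\Big).\tag{1}$$

The loss per period in (1) is independent of the horizon, although nothing is assumed about mixing. However, (1) concerns divisible arms. The passage to actual arms uses two further facts: unlikely sample paths can be ignored, and on such paths one can always leave arms passive. The first fails over very long horizons. The second fails as soon as some service is mandatory, for example when a critically ill patient must be treated.

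We therefore ask how well a fluid model describes the actual arms *on every sample path, uniformly in the horizon*. Rounding a fluid decision misplaces a few arms in each period. Without mixing, nothing removes these errors, and the direct bound on their sum is linear in $T$. Randomized rounding does not help, because the guarantee must cover the paths on which every error turns out badly.

Our main result, Theorem 1, shows that the errors need not accumulate. Suppose that the arms are identical and that their possible transitions are known in advance. Then every fluid feedback policy has an actual counterpart whose state–action counts $X(t)$ satisfy, on every sample path,

$$\sup_t\|X(t)-x(t)\|\le C(J,A)\tag{2}$$

for some path $x$ of the fluid policy. For a fixed population, with the costs and constraints of Section 2, this has three consequences.

* The least budget that is feasible on all paths exceeds its LP bound by at most $C(J,A)$, even over an infinite horizon (Corollary 1).
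* Under a Slater condition, (1) holds for the true worst-case cost, with $\max_t\epsilon_t$ increased by a constant (Theorem 2).
* For independent arms under the same condition, asymptotic optimality survives the loss of the passive action once the LP is strengthened. Moreover, (1) holds for the true expected cost with an additional term $O(T\ln NT)$ (Theorem 3).

The finite-horizon guarantees in [1, 3, 4, 5, 6] concern expected values, in models where a feasible joint action is always at hand. Average-reward guarantees such as [7] rely on ergodicity. The closest pathwise result that we know of is due to Nilsson and Ozay [8], who round LP solutions for infinite-horizon counting constraints on a deterministic transition graph. Bounded errors are classical when each new item is assigned once to a permanent pile, as in the chairman and carpool problems [9, 10]. Cosson and Massoulié [11] discretize fractional strategies for metrical task systems, where every agent can move to every state. Bertrand *et al.* [12] study populations with adversarial transitions, but with one action common to all agents. To our knowledge, (2) was not previously known when individual actions alternate with uncontrolled transitions.

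Section 2 defines the model and the LP. Section 3 states and proves the rounding theorem. Section 4 derives its consequences, and Section 5 shows which restrictions are needed.

## 2. The model and the linear program

There are periods $t=1,\dots,T$, states $j=1,\dots,J$ and actions $a=0,\dots,A$, where $0$ is passive. In period $t$, an arm in state $j$ must take an action from a nonempty set $\mathbb A_t(j)$, which need not contain $0$. We call such pairs $(j,a)$ *allowed*. An arm at an allowed pair $(i,a)$ then moves to a state in a nonempty set $\mathbb S_t(i,a)$. All these sets are known in advance. Any combination of permitted moves by the individual arms is a possible *sample path*.

Initially there are $n_j$ arms in state $j$. At the start of period $t\ge2$, an integer number $\lambda_{jt}\ge0$ of arms arrive in state $j$; these numbers need not be known in advance. Departures are modeled by an absorbing state. Let $X_j^a(t)$ be the number of arms at $(j,a)$ in period $t$.

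For a vector $u$, write $u(U)=\sum_{s\in U}u_s$, $|u|=\sum_s|u_s|$ and $\|u\|=|u|/2$. If $u$ and $v$ have equal sums, then $\|u-v\|=\max_U[u(U)-v(U)]$.

In the fluid model, arms are divisible. A *splitting rule* $q_t$ specifies a probability vector $q_t(\cdot\mid i,a)$ on $\mathbb S_t(i,a)$ for each allowed pair. A *fluid policy* chooses $x(t)\ge0$, supported on the allowed pairs, as a function of $q_1,\dots,q_{t-1}$ and the arrivals so far, subject to

$$\sum_a x_j^a(1)=n_j,\qquad \sum_a x_j^a(t+1)=\sum_{i,a}x_i^a(t)\,q_t(j\mid i,a)+\lambda_{j,t+1}.\tag{3}$$

This is all that Theorem 1 needs. In the rest of this section and in Section 4, the population is fixed: $\lambda=0$ and $N=\sum_jn_j$.

The cost in period $t$ is $c_t(X(t))$, and the constraint with cut $\epsilon$ is $g_t(X(t))\le-\epsilon$. We assume that $c_t$ and $g_t$ are convex, piecewise linear and $1$-Lipschitz for $\|\cdot\|$ on the nonnegative vectors with sum $N$. In particular, any two paths differ in total cost by at most $NT$. The activation budget of [2] is the case

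$$g_t(x)=\sum_{a\ge1}\sum_jx_j^a-b_t,\tag{4}$$

and several resources are handled by taking a maximum. The costs of [2] have the required form after rescaling, with the terminal penalty treated as the cost of one extra period.

A *scenario* $\omega$ selects one successor $\omega_t(i,a)\in\mathbb S_t(i,a)$ for each $t<T$ and each allowed pair. Our LP has nonnegative variables $x_j^a(t,\omega)$, which are supported on the allowed pairs and depend on $\omega$ only through $\omega_1,\dots,\omega_{t-1}$:

$$\text{LP}(\epsilon):\quad W^D(\epsilon)=\min_{x,z}\ z\tag{5}$$

$$\begin{aligned}
\text{s.t.}\quad \sum_a x_j^a(1,\omega)&=n_j&&\forall j,\omega,\\
\sum_a x_j^a(t+1,\omega)&=\sum_{(i,a):\,\omega_t(i,a)=j}x_i^a(t,\omega)&&\forall j,\omega,\ t<T,\\
g_t(x(t,\omega))&\le-\epsilon&&\forall t,\omega,\\
\sum_t c_t(x(t,\omega))&\le z&&\forall\omega.
\end{aligned}$$

We call $x$ a *plan* if it satisfies the first two constraints. Let $W(\epsilon)$ be the least worst-case cost of a deterministic policy for the actual arms that satisfies $g_t(X(t))\le-\epsilon$ for all $t$ on every sample path. Infeasible problems have value $+\infty$. The counts of such a policy along the scenarios form a plan, so $W^D(\epsilon)\le W(\epsilon)$.

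Every plan defines a fluid policy. Given splitting rules $q$, draw all the $\omega_t(i,a)$ independently from $q_t(\cdot\mid i,a)$, and put

$$x^q(t)=\mathbb E_q[x(t,\omega)].\tag{6}$$

This depends only on $q_1,\dots,q_{t-1}$. It satisfies (3) because $\omega_t$ is independent of $x(t,\omega)$.

We say that the *Slater condition holds with margin* $\sigma\in(0,1]$ if $\text{LP}(\sigma N)$ is feasible. Under (4), if the passive action is always allowed and $0<b_t\le N$, then the all-passive plan gives $\sigma=\min_tb_t/N$.

## 3. The rounding theorem

Throughout, let

$$K=J(A+1),\qquad m=2^K,\qquad C=(32m+1)^m.$$

**Theorem 1.** *Let $T\le\infty$, and let the sets $\mathbb A_t(j)$ and $\mathbb S_t(i,a)$ be known in advance.*

(a) *For every fluid policy there is a deterministic policy for the actual arms with the following property. For all arrivals and every sample path, there are splitting rules under which the fluid policy, with the same arrivals, satisfies*

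$$\|X(t)-x(t)\|\le C\qquad\forall t.\tag{7}$$

(b) *Conversely, for every deterministic policy for the actual arms there is a fluid policy such that, for all arrivals and all splitting rules, some sample path of the actual policy with the same arrivals satisfies* (7).

The proof runs the two systems side by side and maintains an inequality $X(U)\le x(U)+h(U)$ for every set $U$ of states or of pairs. Lemma 1 carries such inequalities across one step. Lemma 2, which is the main difficulty, supplies tolerances $h$ that stay bounded forever.

Let $\mathcal B$ be the family of the $m$ subsets of $\{1,\dots,K\}$. Given nonempty successor sets $\Gamma(s)\in\mathcal B$, a *routing* of $u\in\mathbb R_+^K$ divides each $u_s$ among the elements of $\Gamma(s)$. The following lemma is a standard consequence of Frank's separation theorem.

**Lemma 1.** *Let $f$ be submodular on $\mathcal B$, and suppose that $u(\{s:\Gamma(s)\subseteq U\})\le f(U)$ for all $U$. Then $u$ has a routing whose outcome $v$ satisfies $v(U)\le f(U)$ for all $U$. If $u$ and $f$ are integer-valued, the routing can be chosen integral.*

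*Proof.* The function $\varphi(U)=u(\{s:\Gamma(s)\subseteq U\})$ is supermodular, and $\varphi(\emptyset)=0$. Lowering $f(\emptyset)$ to $0$ preserves submodularity.

Frank's theorem [13] states that if $\varphi\le f$, where $\varphi$ is supermodular, $f$ is submodular and both vanish at $\emptyset$, then some vector $w$ satisfies $\varphi(U)\le w(U)\le f(U)$ for all $U$. Moreover, $w$ can be chosen integral if $\varphi$ and $f$ are integer-valued.

Here $w\ge0$, and every set $S$ of sources satisfies $u(S)\le\varphi(\Gamma(S))\le w(\Gamma(S))$, where $\Gamma(S)=\bigcup_{s\in S}\Gamma(s)$. By the max-flow min-cut theorem there is a routing with outcome $v\le w$, and it can be chosen integral in the integer case. □

**Lemma 2.** *Let $F_1,F_2,\dots$ be a finite or infinite sequence of inclusion-preserving maps from $\mathcal B$ to $\mathcal B$. There are functions $h_\ell:\mathcal B\to[0,C]$ such that, for all $\ell$,*

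$$h_\ell(U)+h_\ell(Z)\ge h_\ell(U\cap Z)+h_\ell(U\cup Z)+1\quad\text{if }U\not\subseteq Z\text{ and }Z\not\subseteq U,\tag{8}$$

$$h_{\ell+1}(U)\ge h_\ell(F_\ell(U))\quad\text{for all }U.\tag{9}$$

*Proof.* Write $e_U$ for the unit vectors of $\mathbb R^{\mathcal B}$. For incomparable $U,Z$, let $d_{UZ}=e_U+e_Z-e_{U\cap Z}-e_{U\cup Z}$. For a map $F$, let $F_\#\nu=\sum_U\nu_Ue_{F(U)}$. We construct a function $\Psi$ on $\mathbb R_+^{\mathcal B}$, with $\Psi(0)=0$, that has the following properties:

$$\Psi(\nu)\le\Psi(\nu+u)\le\Psi(\nu)+C|u|\qquad\text{for }u\ge0,\tag{10}$$

$$\Psi(F_\#\nu)\le\Psi(\nu)\qquad\text{for inclusion-preserving }F,\tag{11}$$

$$\Psi(\nu')\le\Psi(\nu)-|\alpha|\qquad\text{if }\alpha\ge0\text{ and }\nu'=\nu-\sum\alpha_{UZ}d_{UZ}\ge0.\tag{12}$$

The lemma will then follow by LP duality.

*Step 1: a quadratic potential.* Let $\iota(U,Z)$ equal $1$ if $U$ and $Z$ are incomparable, and $0$ otherwise. We use a classical inequality from uncrossing arguments (see [14] for background). For incomparable $U,Z$ and every $Y\in\mathcal B$,

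$$\iota(U,Y)+\iota(Z,Y)-\iota(U\cap Z,Y)-\iota(U\cup Z,Y)\ge\mathbb 1\{Y\in\{U,Z\}\}.\tag{13}$$

To check it, note that a set comparable with both $U$ and $Z$ lies inside both or contains both. It is therefore comparable with $U\cap Z$ and $U\cup Z$. A set comparable with one of $U,Z$ is comparable with at least one of $U\cap Z,U\cup Z$. Finally, for $Y\in\{U,Z\}$ the left side equals $1$.

For $\mu\ge0$, define

$$G(\mu)=\Big(\sum_{U,Y\in\mathcal B}[1+\iota(U,Y)]\,\mu_U\mu_Y\Big)^{1/2}.$$

Then $|\mu|\le G(\mu)\le\sqrt2\,|\mu|$, and for $\mu\ne0$,

$$\partial_UG(\mu)=\frac{|\mu|+\sum_Y\iota(U,Y)\mu_Y}{G(\mu)}\in\Big[\frac1{\sqrt2},\,2\Big].\tag{14}$$

An inclusion-preserving map keeps comparable sets comparable, so $G(F_\#\mu)\le G(\mu)$.

*Step 2: deleting coordinates.* The function $G$ may barely decrease when two sets of small mass are uncrossed. To detect such steps, we allow some coordinates to be deleted. For $\mathcal D\subseteq\mathcal B$, let $\nu^{-\mathcal D}$ be $\nu$ with the coordinates in $\mathcal D$ set to zero. With $R=32m+1$, define

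$$\Psi_k(\nu)=\min_{|\mathcal D|\le k}G(\nu^{-\mathcal D})\quad(0\le k\le m),\qquad \Psi=8m\sum_{k=0}^{m-1}R^{m-1-k}\,\Psi_k.$$

By (14), each $\Psi_k$ is nondecreasing and $2$-Lipschitz for $|\cdot|$. Since $16m(R^m-1)/(R-1)\le C$, property (10) follows.

For any $\mathcal D$, we have $|F(\mathcal D)|\le|\mathcal D|$ and $(F_\#\nu)^{-F(\mathcal D)}\le F_\#(\nu^{-\mathcal D})$. Hence $\Psi_k(F_\#\nu)\le\Psi_k(\nu)$, which gives (11).

*Step 3: proof of* (12). Fix a strictly positive $\nu$ and choose a minimizer $\mathcal D_k$ for each $\Psi_k(\nu)$. Then $\mathcal D_0=\emptyset$ and $\mathcal D_m=\mathcal B$. For $k<m$, the function $\mu\mapsto G(\mu^{-\mathcal D_k})$ is differentiable at $\nu$. Its gradient $\xi_k$ vanishes on $\mathcal D_k$ and agrees elsewhere with $\nabla G(\nu^{-\mathcal D_k})$. In particular, its coordinates lie in $[0,2]$.

Let $U,Z$ be incomparable, and let $k\ge0$ be the least index for which $\mathcal D_{k+1}$ contains $U$ or $Z$. Say $U\in\mathcal D_{k+1}$. For $j\le k$, neither set belongs to $\mathcal D_j$, so (13) and (14) give

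$$\langle\xi_j,d_{UZ}\rangle\ge\langle\nabla G(\nu^{-\mathcal D_j}),d_{UZ}\rangle\ge\frac{\nu_U+\nu_Z}{\Psi_j(\nu)}\ge0.\tag{15}$$

For $j>k$, we have $\langle\xi_j,d_{UZ}\rangle\ge-4$.

We next bound $\nu_U$ from below. The family $\mathcal D_{k+1}\setminus\{U\}$ has at most $k$ members, so

$$\Psi_k(\nu)\le\Psi_{k+1}(\nu)+2\nu_U.$$

On the other hand, the largest coordinate of $\nu^{-\mathcal D_k}$ is at least $\Psi_k(\nu)/(\sqrt2\,m)$. Deleting it and using (14) gives

$$\Psi_{k+1}(\nu)\le\Psi_k(\nu)-\frac{\Psi_k(\nu)}{2m}.$$

Thus $\nu_U\ge\Psi_k(\nu)/(4m)$, and (15) yields $\langle\xi_k,d_{UZ}\rangle\ge1/(4m)$. For $\xi=8m\sum_{j<m}R^{m-1-j}\xi_j$, we conclude that

$$\langle\xi,d_{UZ}\rangle\ge8mR^{m-1-k}\Big(\frac1{4m}-\frac4{R-1}\Big)\ge1.\tag{16}$$

The vector $\xi$ does not depend on the pair $U,Z$. It is the gradient at $\nu$ of a function that majorizes $\Psi$ and agrees with $\Psi$ at $\nu$.

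Now take $\nu,\nu'$ as in (12). By continuity we may add a small positive constant to every coordinate of both, so that the segment between them is strictly positive. The function $s\mapsto\Psi((1-s)\nu+s\nu')$ is Lipschitz. By (16), applied along the segment, its derivative is at most $-|\alpha|$ almost everywhere. Integration proves (12).

*Step 4: duality.* First consider finitely many functions $h_1,\dots,h_L$. Suppose that (8), (9) and $0\le h_\ell\le C$ have no common solution. Farkas' lemma then gives nonnegative multipliers $\alpha_\ell$ for (8), $\nu_{\ell+1}$ for (9), $u_\ell$ for $h_\ell\le C$, and $v_\ell$ for $h_\ell\ge0$, such that

$$\nu_\ell+v_\ell=(F_\ell)_\#\nu_{\ell+1}+u_\ell-\sum\alpha_{\ell,UZ}\,d_{UZ}\quad\forall\ell,\qquad \sum_\ell|\alpha_\ell|>C\sum_\ell|u_\ell|.\tag{17}$$

Here $\nu_1=\nu_{L+1}=0$, and $F_L$ may be taken to be the identity. By (10)–(12),

$$\Psi(\nu_\ell)\le\Psi(\nu_\ell+v_\ell)\le\Psi\big((F_\ell)_\#\nu_{\ell+1}+u_\ell\big)-|\alpha_\ell|\le\Psi(\nu_{\ell+1})+C|u_\ell|-|\alpha_\ell|.$$

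Summing over $\ell$ contradicts the inequality in (17). The infinite case follows from the finite case by compactness of $[0,C]^{\mathcal B\times\mathbb N}$. □

*Proof of Theorem 1.* Divide each period into two steps. In the action step, state $j$ has as successors the pairs $(j,a)$ with $a\in\mathbb A_t(j)$. In the transition step, $(i,a)$ has successors $\mathbb S_t(i,a)$. Pad every layer to $K$ nodes, giving the unused nodes arbitrary nonempty successor sets. These nodes never receive mass.

Let $\Gamma_\ell$ describe the successors in step $\ell$. Let $X_\ell$ and $x_\ell$ be the actual and fluid vectors before that step. They have the same sum.

In a step of *type I*, the fluid moves first, in an arbitrary way, and we then route the actual arms. In a step of *type II*, the actual arms move first, in an arbitrary way, and we then route the fluid. For part (a), action steps have type I and transition steps have type II; our fluid routings define the splitting rules. For part (b), the types are exchanged; our integral routings define the sample path. Set

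$$F_\ell(U)=\begin{cases}\{s:\Gamma_\ell(s)\subseteq U\}&\text{for type I},\\ \{s:\Gamma_\ell(s)\cap U\ne\emptyset\}&\text{for type II}.\end{cases}$$

These maps preserve inclusion and are known in advance. Take $h_\ell$ from Lemma 2. We prove by induction that we can maintain

$$X_\ell(U)\le x_\ell(U)+h_\ell(U)\qquad\forall U\in\mathcal B.\tag{18}$$

This holds initially, since $X_1=x_1$. Arrivals add the same vector to $X_\ell$ and $x_\ell$, and so preserve it.

*Type I.* Given $x_{\ell+1}$, let $f(U)=\lfloor x_{\ell+1}(U)+h_{\ell+1}(U)\rfloor$. For incomparable $U,Z$, inequality (8) gives

$$f(U)+f(Z)>f(U\cap Z)+f(U\cup Z)-1.$$

Since $f$ is integer-valued, it is submodular. All fluid in $F_\ell(U)$ has moved into $U$, so (18) and (9) give

$$X_\ell(F_\ell(U))\le x_\ell(F_\ell(U))+h_\ell(F_\ell(U))\le x_{\ell+1}(U)+h_{\ell+1}(U).$$

The left side is an integer, and is therefore at most $f(U)$. Lemma 1 provides an integral routing with $X_{\ell+1}(U)\le f(U)$ for all $U$. This proves (18) for $\ell+1$.

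*Type II.* Given $X_{\ell+1}$, let $f(Z)=X_{\ell+1}(Z)+h_{\ell+1}(Z^c)$, which is submodular. Write $U=Z^c$. Every arm now in $U$ came from $F_\ell(U)$, so

$$X_{\ell+1}(U)\le X_\ell(F_\ell(U))\le x_\ell(F_\ell(U))+h_{\ell+1}(U).$$

The complement of $F_\ell(U)$ is $\{s:\Gamma_\ell(s)\subseteq Z\}$. Subtracting from the common total mass gives

$$x_\ell(\{s:\Gamma_\ell(s)\subseteq Z\})\le f(Z).$$

Lemma 1 provides a fluid routing with $x_{\ell+1}(Z)\le f(Z)$ for all $Z$. Taking complements again proves (18) for $\ell+1$.

Finally, (18) and $h_\ell\le C$ imply (7). □

**Remark 1.** One can also track the number of arms making each transition $(i,a,j)$. Insert a layer of these triples in each period and use $K=J^2(A+1)$. Theorem 1 then applies to restricted uncertainty as well, such as a limit on the number of arms that deteriorate in a period. If the actual transition counts obey such a limit, the fluid ones obey it up to $C$, and the fluid never makes an impossible transition.

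## 4. Impact on budgets, sensitivity and asymptotic optimality

We now return to a fixed population, with $c_t$ and $g_t$ as in Section 2.

**Theorem 2.** *For every real $\epsilon$ and every finite $T$,*

$$W^D(\epsilon)\le W(\epsilon)\le W^D(\epsilon+C)+CT.\tag{19}$$

*If the Slater condition holds with margin $\sigma$, and $0\le\epsilon\le\sigma N-C$, then*

$$W(\epsilon)-W(0)\le W(\epsilon)-W^D(0)\le T\Big(\frac{\epsilon+C}{\sigma}+C\Big).\tag{20}$$

*Proof.* The first inequality in (19) was noted in Section 2. For the second, suppose that $\text{LP}(\epsilon+C)$ is feasible, and apply Theorem 1(a) to the fluid policy (6) of an optimal plan. By convexity, every choice of splitting rules gives

$$g_t(x^q(t))\le-\epsilon-C,\qquad\sum_tc_t(x^q(t))\le W^D(\epsilon+C).$$

The Lipschitz assumptions and (7) now give (19).

For (20), we use the mixing construction of [2]. Let $x^*$ be optimal for $\text{LP}(0)$, let $x^\circ$ be feasible for $\text{LP}(\sigma N)$, and put $\gamma=(\epsilon+C)/(\sigma N)\le1$. The plan $(1-\gamma)x^*+\gamma x^\circ$ is feasible for $\text{LP}(\epsilon+C)$ and is always within $\gamma N$ of $x^*$. Hence $W^D(\epsilon+C)\le W^D(0)+\gamma NT$, and (19) completes the proof. □

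Next consider (4) with a constant budget $b$. Let $B_T(n)$ be the least $b$ for which some policy is feasible on all sample paths. Let $\beta_T(n)$ be the least real $b$ for which $\text{LP}(0)$ is feasible, and set $\beta_\infty=\sup_T\beta_T$.

**Corollary 1.** *For all $T\le\infty$ and all positive integers $\theta$,*

$$\theta\beta_T(n)\le B_T(\theta n)\le\theta\beta_T(n)+C.$$

*If the sets $\mathbb A_t$ and $\mathbb S_t$ do not depend on $t$, then $\beta_\infty(n)$ can be computed to any prescribed accuracy.*

*Proof.* The function $\beta_T$ is positively homogeneous, so the finite case follows from (19) with $\epsilon=0$ and $\epsilon=-C$. There are finitely many deterministic policies for each finite horizon, so König's lemma gives $B_\infty=\sup_TB_T$. In the time-homogeneous case, $B_\infty(\theta n)$ is found by solving safety games on a finite graph. This determines $\beta_\infty(n)$ to within $C/\theta$. □

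Thus pooling has little value when feasibility must be certain. Divide a population into groups of equal composition, each with $k$ arms, its own budget and its own policy. This needs at most $C/k$ more budget per arm than the best centralized policy, whatever the horizon and the total population.

We turn to expected costs. Suppose that, given the actions, the arms move independently with probabilities $p_{ij}^a(t)$ whose supports are the sets $\mathbb S_t(i,a)$. Let $V(\epsilon)$ be the least expected cost subject to $g_t(X(t))\le-\epsilon$ for all $t$, almost surely.

Without the passive action, the LP of [1, 2] is no longer asymptotically tight. Suppose that admission in period 1 is unrestricted and that each rejected arm costs $1$. Suppose also that an admitted arm must be activated in period 2 with probability $1/2$, and that $b_2=N/2$. That LP admits every arm, whereas a feasible policy can admit only half of them.

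To repair it, let $\rho_t(x)$ be the minimum, over plans for periods $t,\dots,T$ whose first vector is $x$, of $\max_{s\ge t,\,\omega}g_s(x(s,\omega))$. This function is convex and piecewise linear, and $\rho_t\ge g_t$.

It is also $1$-Lipschitz. Indeed, given a plan from $x$, apply its conditional action probabilities to another starting vector $x'$, using any allowed action at states of zero mass. Along each scenario the two vectors evolve by the same Markov kernels, so their distance cannot grow.

Define

$$V^S=\min\Big\{\sum_tc_t(x(t)):\ x\text{ is a fluid path (3) with }q_t=p(t),\ \ \rho_t(x(t))\le0\ \ \forall t\Big\}.$$

**Theorem 3.** *Suppose that the arms move independently and that the Slater condition holds with margin $\sigma$, where $\sigma N\ge C$. Let $H=\ln(2^KNT)$. Then*

$$0\le V(0)-V^S\le\frac{2T}{\sigma}\Big(\sqrt{NH/2}+C\Big).\tag{21}$$

*Moreover, for $0\le\epsilon\le\sigma N-C$,*

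$$V(\epsilon)-V(0)\le T\Big(\frac{2(\epsilon+C)}{\sigma}+\frac{22H}{\sigma^2}\Big).\tag{22}$$

*Proof.* By Theorem 2, feasible policies exist for all the cuts considered. Take a deterministic optimal policy for $V(0)$, with counts $X^*(t)$. After any history of positive probability, every scenario continuation has positive probability. The counts along these continuations form a feasible plan, so

$$\rho_t(X^*(t))\le0\quad\text{almost surely}.\tag{23}$$

Jensen's inequality, applied to $\rho_t$ and $c_t$, shows that $\mathbb EX^*$ is feasible for $V^S$ and that $V^S\le V(0)$.

We use three further observations.

First, apply (6) with $q=p$ to a plan feasible for $\text{LP}(\sigma N)$. By convexity, the resulting path $x^\circ(t)$ satisfies $\rho_t(x^\circ(t))\le-\sigma N$.

Second, any policy can be *guarded*. Follow it as long as its proposed counts satisfy $\rho_t\le-\epsilon-C$. At the first proposal that fails this test, switch permanently to a policy that satisfies $g_s\le-\epsilon$ on all remaining paths.

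Such a policy exists. At $t=1$ this follows from Theorem 2. At $t>1$, take a plan attaining $\rho_{t-1}(X(t-1))\le-\epsilon-C$, and average it over $\omega_{t-1}$ as in (6), using the observed transition fractions. The result is a plan from the current state counts with $g_s\le-\epsilon-C$, to which Theorem 2 applies. If the unguarded policy ever fails the test with probability at most $\eta$, then guarding adds at most $\eta NT$ to its expected cost.

Third, let $M$ be the count vector of $k$ items, each placed at one of at most $K$ locations. Suppose that the items are placed independently, or are sampled without replacement from a fixed population. Hoeffding's inequality [15] states that $\mathbb P(M(U)-\mathbb EM(U)>\Delta)\le e^{-2\Delta^2/k}$ for each $U$. Hence

$$\mathbb P\Big(\|M-\mathbb EM\|>\sqrt{kH/2}\Big)\le\frac1{NT}.\tag{24}$$

*Proof of* (21). Let $\Delta=\sqrt{NH/2}$ and $\gamma=(\Delta+C)/(\sigma N)$. If $\gamma>1$, the claimed bound exceeds $NT$ and there is nothing to prove. Otherwise, let $\bar x$ attain $V^S$ and put $x=(1-\gamma)\bar x+\gamma x^\circ$. Then $\rho_t(x(t))\le-\Delta-C$.

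As in the randomized activation control of [1], let each arm in state $j$ independently choose action $a$ with probability proportional to $x_j^a(t)$. Without the guard, the arms are independent and their counts have mean $x(t)$. By (24), with probability at least $1-1/N$ the counts stay within $\Delta$ of $x(t)$ throughout, and hence pass every test with $\epsilon=0$. The guarded policy therefore has expected cost at most

$$V^S+T(\gamma N+\Delta+2)\le V^S+\frac{2T(\Delta+C)}{\sigma}.$$

*Proof of* (22). Let

$$k=\Big\lceil\max\Big\{\frac{2(\epsilon+C)}\sigma,\frac{18H}{\sigma^2}\Big\}\Big\rceil,\qquad\gamma=\frac kN,\qquad\Delta=\sqrt{kH/2}.$$

Since $H\ge1$, it suffices to show that $V(\epsilon)-V(0)\le T(k+3)$. We may assume that $k\le N$.

Choose a uniformly random set $\mathcal R$ of $k$ arms. Run the optimal policy for $V(0)$ with the arms of $\mathcal R$ replaced by independently simulated copies. Control the actual arms of $\mathcal R$ independently, using the action probabilities of $x^\circ$. We analyze this policy without the guard.

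The system containing the copies has the law of the optimal system and is independent of $\mathcal R$. Let $X^*(t)$ denote its counts. Let $M^*(t)$ count the copies, and let $M^\circ(t)$ count the actual arms of $\mathcal R$. The actual counts are

$$X(t)=X^*(t)-M^*(t)+M^\circ(t).$$

By (24), with probability at least $1-3/N$, all of the following hold:

* $\|M^*(t)-\gamma X^*(t)\|\le\Delta$ for every $t$;
* $\|M^\circ(t)-\mathbb E[M^\circ(t)\mid\mathcal R]\|\le\Delta$ for every $t$;
* the initial counts of $\mathcal R$ are within $\Delta$ of $\gamma n$.

The last event implies $\|\mathbb E[M^\circ(t)\mid\mathcal R]-\gamma x^\circ(t)\|\le\Delta$ for every $t$, because Markov kernels do not increase distance. Thus $X(t)$ is within $3\Delta$ of $(1-\gamma)X^*(t)+\gamma x^\circ(t)$. By (23) and the choice of $k$,

$$\rho_t(X(t))\le-\sigma k+3\Delta\le-\frac{\sigma k}2\le-\epsilon-C.$$

Also, $\|X(t)-X^*(t)\|\le k$ on every path. The guarded policy therefore has expected cost at most $V(0)+kT+3T$. □

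**Remark 2.** Under (4), with the passive action always allowed, $V^S$ is the fixed-population LP of [1, 2], and (21) is a bound of the kind proved there. The guard can then switch to the all-passive policy, so $C$ may be replaced by $2$ in Theorem 3. The new content of (21) is the case without a passive action.

**Remark 3.** In the model of [2], our factor $1/\sigma$ is $N/\min_tb_t$, whereas [2, Lemma 1] is stated with $\max_tb_t/\min_tb_t$. The population cannot be omitted, even for the LP. Suppose that $N\ge bT$ arms start sick, a sick arm costs $1$ per period, and activation cures it permanently. Cutting the constant budget $b$ by $\epsilon$ then costs $\epsilon T(T-1)/2$, while the stated bound is $\epsilon T$. We have used the mixing construction of [2], but not that statement.

## 5. Limits of the results

**The constant must grow with the number of states.** Take $J=2k$ states $(i,\pm)$, $i\le k$, with one arm starting in each $(i,+)$. Activation in period 1 moves an arm to $(i,-)$, and no other movement is possible. For each $s\in\{+,-\}^k$, include a later period in which activation is mandatory in the states $(i,s_i)$. Splitting every arm in half needs budget $k/2$, but every actual policy needs budget $k$. The best constant in Corollary 1 is therefore at least $J/4$.

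We do not know whether it is polynomial in $J$ and $A$. For a given finite-horizon instance, $C$ can be replaced in Theorem 1 by the least upper bound on nonnegative solutions of (8)–(9), which is the value of an LP with $O(T2^K)$ variables. The size of (5) is exponential in $T$, and we make no claim that it can be solved efficiently in general.

**The possible transitions must be known in advance.** Suppose that one arm arrives in each period and takes an action $a\in\{0,1\}$. A bit revealed afterwards decides whether each action $a$ leads to absorbing state $a$ or to absorbing state $1-a$. A fluid policy that splits each arm in half keeps the two absorbing populations equal. Against any actual policy, some sequence of bits sends every arm to the same state. The error is then of order $T$.

**The dependence on the horizon cannot be deleted from $H$ in Theorem 3.** Take three states, *well*, *urgent* and *dead*, and two actions, both always allowed. An urgent arm dies unless it is activated. Every surviving arm is independently urgent in the next period with probability $r$, and well otherwise. Death is absorbing and costs $1$ per arm per period. For a constant integer budget $b\ge2$, start with all arms well and set

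$$N=2b,\qquad r=\frac1{64N2^N},\qquad T=8Nr^{-b}.$$

The Slater condition holds with $\sigma=1/2$.

With budget $b$, no arm need die unless more than $b$ arms are urgent at once. This has probability at most $T2^Nr^{b+1}=1/8$, so $V(0)\le NT/8$.

With budget $b-1$, consider any period $t\ge2$ in which at least $b$ arms are alive. With conditional probability at least $r^b$, at least $b$ of them are urgent, and one dies. This can happen at most $b+1$ times, so the expected number of such periods is at most $(b+1)r^{-b}$. In all other periods $t\ge2$, at least $b+1$ arms are dead. Hence

$$V(1)\ge(b+1)\big[T-1-(b+1)r^{-b}\big]\ge\tfrac38NT.$$

A single unit of budget is thus worth at least $NT/4$. Also, $V^S=0$ at budget $b-1$, because $Nr\le b-1$. So neither (21) nor (22) remains true when $H$ is replaced by $\ln(2^KN)$. In contrast, the bound (20) on the worst-case cost is uniform in the horizon per period.

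## References

[1] Zayas-Cabán, G., Jasin, S. and Wang, G. (2019). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Adv. Appl. Prob.* **51**, 745–772.

[2] Zayas-Cabán, G., Liang, J., Jasin, S. and Wang, G. (2023). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits: Corrigendum. *Adv. Appl. Prob.* **55**, 1075–1083.

[3] Brown, D. B. and Smith, J. E. (2020). Index policies and performance bounds for dynamic selection problems. *Manag. Sci.* **66**, 3029–3050.

[4] Zhang, X. and Frazier, P. I. (2021). Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.

[5] Gast, N., Gaujal, B. and Yan, C. (2021). LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

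[6] Ghosh, A., Nagaraj, D., Jain, M. and Tambe, M. (2022). Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

[7] Hong, Y., Zhang, X., Xie, Q., Chen, Y. and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[8] Nilsson, P. and Ozay, N. (2020). Control synthesis for permutation-symmetric high-dimensional systems with counting constraints. *IEEE Trans. Automatic Control* **65**, 461–476.

[9] Tijdeman, R. (1980). The chairman assignment problem. *Discrete Math.* **32**, 323–330.

[10] Ajtai, M., Aspnes, J., Naor, M., Rabani, Y., Schulman, L. J. and Waarts, O. (1998). Fairness in scheduling. *J. Algorithms* **29**, 306–357.

[11] Cosson, R. and Massoulié, L. (2024). Barely random algorithms and collective metrical task systems. In *Advances in Neural Information Processing Systems* **37**.

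[12] Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H. and Godbole, A. A. (2019). Controlling a population. *Logical Methods Comput. Sci.* **15**(3).

[13] Frank, A. (1982). An algorithm for submodular functions on graphs. *Ann. Discrete Math.* **16**, 97–120.

[14] Hurkens, C. A. J., Lovász, L., Schrijver, A. and Tardos, É. (1988). How to tidy up your set-system? In *Combinatorics* (Colloq. Math. Soc. János Bolyai **52**), North-Holland, Amsterdam, pp. 309–314.

[15] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.
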